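# The Worst-Case Error of Fair Principal Components with $k$ Groups Grows at Rate $2-(2\pi^2+o(1))/k^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fair PCs method of Matakos, Ciaperoni and Mannila builds nested subspaces for multigroup data by solving one min-max problem per component. We determine how its worst-case approximation ratio, measured by its own incremental error, depends on a large number of groups. With exactly solved steps, $k$ groups, $d\ge k$ components and unrestricted dimension, the ratio is
$$2^d\exp\!\big(-(\pi^2+o(1))\,d/k^2+o(1)\big)$$
as $k\to\infty$, uniformly in $d$. Thus the base of the exponential is $2-(2\pi^2+o(1))/k^2$, and the ratio crosses over to order $2^d$ when $k$ has order $\sqrt d$. In our lower-bound instances every step has a unique optimum up to sign and no duality gap. A more accurate solver for the rank-one problem therefore cannot remove the growth.

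## 1 Introduction

Principal Component Analysis (PCA) can be computed greedily. If we take a direction of largest variance, project it out, and repeat, then every prefix of the resulting basis spans an optimal subspace.

When the rows of the data belong to several groups, a direction that suits one group may serve another poorly. Matakos, Ciaperoni and Mannila [8] adapt the greedy procedure to this setting. Their method, Fair PCs, compares each candidate direction with the best direction still available to each group. It selects the candidate whose largest shortfall is smallest. The output is nested, as in PCA, and its quality is measured by the accumulated shortfall, called the *incremental error*.

The optimality results of [8] concern a single step. That step is solved exactly for two groups, and guarantees for more groups are left open. We ask what the whole method can guarantee for $k$ groups if every step is solved exactly.

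The obstacle is feedback between steps. A loss imposed on a group leaves some of its variance behind. This raises the standard against which the group judges later components. The min-max rule may then impose an equally large loss on all other groups in return for a negligible gain. In this way the accumulated error can nearly double in one step. We show that a fixed set of groups cannot sustain exact doubling, and we find how close a large set can come.

Our contributions are the following. Both bounds are for large $k$ and all $d\ge k$.

- We construct instances on which Fair PCs exceeds the optimal incremental error by a factor $2^d\exp(-(\pi^2+o(1))d/k^2-o(1))$. Standard PCA is always within a factor $kd$.
- We prove a matching upper bound for every instance and every exact run, without assumptions on eigengaps or duality gaps.
- We trace the constant to a discrete Faber–Krahn inequality. Fast growth needs a slowly turning direction that uses each coordinate for at most $k$ steps.

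Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the result. Sections 5 and 6 develop the two bounds, and Sections 7 and 8 give limitations and conclusions. Complete proofs are in the appendix.

## 2 Related Work

**Min-Max Fair PCA.** Samadi et al. [9] introduced the marginal loss for fair PCA at a fixed rank. Algorithms for more groups and related objectives appear in [10, 11]. Xu, Yang and Wood [13] study a regularized version and its statistical behavior.

**Sequential Fair Components.** The method and the error measure studied here come from [8]. So does the certificate used in our construction, which exhibits a fair component as a leading eigenvector of a mixture of group matrices. Fries et al. [3] show by example that sequential and joint optimization differ for worst-case explained variance. We know of no published bounds on how the approximation ratio of Fair PCs depends on the number of groups.

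**Error Growth in Greedy Methods.** Growth factors of order $2^d$ are classical for Gaussian elimination with partial pivoting [12] and for the reduced basis greedy algorithm [1]. Liao et al. [7] and Jambulapati et al. [6] analyze how inexact steps affect deflation for a single matrix. In our setting the steps are exact, and the growth comes from the min-max objective.

**Analytic Tools.** We use a rearrangement theorem of Hardy, Littlewood and Pólya [4], the discrete Wirtinger inequality of Fan, Taussky and Todd [2], and standard matrix analysis [5]. The sine profile in our construction is the extremizer in [2].

## 3 Preliminaries

**Notation.** We identify a subspace $U$ with its orthogonal projector and write $U^\perp=I-U$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Projectors of equal rank satisfy $\|P-Q\|=\|P^\perp Q\|$.

Group $i$ enters through $B_i=A_i^\top A_i\in\mathbb R^{n\times n}$. Every positive semidefinite $B$ comes from a centered group: stack $B^{1/2}/\sqrt2$ and its negative. We omit the group index when discussing one group.

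**Losses.** Let $V=(v_1,\dots,v_d)$ be orthonormal. Put $V_t=\operatorname{span}(v_1,\dots,v_t)$ and $W_t=V_{t-1}^\perp$. For a group with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define
$$\alpha_t=\max_{y\in W_t,\ \|y\|=1}y^\top By,\qquad h_t(y)=\alpha_t-y^\top By .$$
The *incremental error* is the largest group total,
$$\operatorname{Inc}(V)=\max_i\sum_{t\le d}h_{i,t}(v_t).$$
A *run of Fair PCs* is a sequence in which each $v_t$ minimizes $\max_i h_{i,t}$ over the unit vectors of $W_t$. We write $z_t$ for this minimum and put $Z_t=z_1+\dots+z_t$.

The *marginal loss* of a subspace $U$ is $M(U)=\sum_{j\le\dim U}\lambda_j-\operatorname{tr}(BU)\ge0$. Put $r_t=\alpha_t-\lambda_t$ and $\ell_t=\lambda_t-v_t^\top Bv_t$. By Courant–Fischer, $r_t\ge0$. Therefore
$$\ell_t\le \ell_t+r_t=h_t(v_t),\qquad M(V_t)=\sum_{u\le t}\ell_u\le\sum_{u\le t}h_u(v_u).\tag{1}$$

Fix an ordered eigenbasis of $B$. Let $E_j$ be the span of its first $j$ vectors, and let $g_j=\lambda_j-\lambda_{j+1}$ for $j<n$.

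**Property 1 (Layer decomposition).** *Let $B_t^+=\sum_{j<t}g_jE_j$ and $B_t^-=\sum_{j\ge t}g_jE_j^\perp$. Then $B-\lambda_tI=B_t^+-B_t^-$. If $\dim U\in\{t-1,t\}$, then*
$$M(U)=\operatorname{tr}(B_t^+U^\perp)+\operatorname{tr}(B_t^-U).$$

**Property 2 (Discrete Faber–Krahn inequality).** *Let $a_1\ge\dots\ge a_q\ge0$, and let $f:\mathbb Z\to[0,\infty)$ be nonzero at no more than $k$ points. Then*
$$\sum_{p=1}^q a_p\sum_t\big(f(t+p)-f(t)\big)^2\ \ge\ \sum_{p=1}^q4a_p\sin^2\!\Big(\frac{\pi}{2\lceil k/p\rceil+2}\Big)\sum_tf(t)^2 .$$

## 4 Overview of the Result

**Problem 1 (Growth factor).** *Let $\mathrm{OPT}$ be the least incremental error of any orthonormal sequence of length $d$. Find the least number $\Gamma(k,d)$ such that $\operatorname{Inc}(V)\le\Gamma(k,d)\,\mathrm{OPT}$ for every run $V$ of Fair PCs on $k$ groups, in every dimension $n\ge d$.*

**Theorem 4.1.** *For every $\epsilon>0$ there is $k_0$ such that, for all $d\ge k\ge k_0$,*
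$$\left|\ \ln\frac{2^d}{\Gamma(k,d)}-\frac{\pi^2d}{k^2}\ \right|\ \le\ \epsilon\Big(1+\frac d{k^2}\Big).$$

The theorem combines Theorems 5.6 and 6.5. Duplicating a group shows that $\Gamma$ is nondecreasing in $k$, so we obtain the following consequences.

**Corollary 4.2.** *(a) For every fixed $k$, $\limsup_{d\to\infty}\Gamma(k,d)^{1/d}<2$. Both this upper limit and the corresponding lower limit equal $2-(2\pi^2+o(1))/k^2$ as $k\to\infty$.*

*(b) If $k\to\infty$ and $d/k^2\to\tau\in(0,\infty)$, then $\Gamma(k,d)/2^d\to e^{-\pi^2\tau}$.*

**Where the Constant Comes From.** Informally, the error nearly doubles at step $t$ only if some group holds almost all earlier loss in one direction $x_t$. Consecutive steps draw on the same earlier losses, so $x_t$ must turn slowly. Those losses have weights close to $\frac12,\frac14,\dots$, a distribution of variance $2$. Turning by an angle $\theta$ per step therefore costs $2\theta^2$.

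On the other hand, a group that plays this role twice must use essentially disjoint coordinates of an optimal basis. Each coordinate must then rise from zero and return to zero within $k$ steps. The slowest such motion is a half sine wave, for which $\theta\approx\pi/k$.

**Comparison and Other Measures.** The exponential growth is not forced by nestedness, and it is also visible in the marginal loss.

**Lemma 4.3.** *(a) Standard PCA of $\sum_iB_i$ has incremental error at most $kd\cdot\mathrm{OPT}$.*

*(b) Theorem 4.1 remains true if $\operatorname{Inc}(V)$ is replaced by $\max_{i,\,t\le d}M_i(V_t)$ throughout Problem 1.*

Besides the group totals, [8] also uses the sum $\sum_t\max_ih_{i,t}(v_t)$. This lies between $\operatorname{Inc}(V)$ and $k\operatorname{Inc}(V)$, so Corollary 4.2(a) holds for it as well.

## 5 The Upper Bound

Fix a run of Fair PCs and a reference orthonormal sequence $e_1,\dots,e_d$. Write $P_t=\operatorname{span}(e_1,\dots,e_t)$, and assume
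$$M_i(P_t)\le1\quad\text{for all } i \text{ and all } t\le d.\tag{2}$$
If $\mathrm{OPT}\le1$, then (1) shows that an optimal sequence qualifies. By Property 1, every group satisfies
$$\operatorname{tr}(B_t^-P_t)\le1\quad(t\le d),\qquad \sqrt{g_j}\,\|E_j-P_j\|\le1\quad(j<d).\tag{3}$$

**Leaders.** Choose a unit vector $f_t\in P_t\cap W_t$, which exists by counting dimensions. The *leader* at step $t$ is a group maximizing $h_{i,t}(f_t)$. Let $x_t\in W_t$ be a unit vector attaining the leader's $\alpha_t$. Define
$$N_t=1+Z_{t-1},\qquad \eta_t=1-z_t/N_t,\qquad S=\sum_{t\le d}\eta_t .$$

**Lemma 5.1.** *Every group satisfies $r_t\le\operatorname{tr}(B_t^+W_t)\le M(V_{t-1})\le Z_{t-1}$. The leader satisfies*
$$(Z_{t-1}-r_t)+f_t^\top B_t^+f_t\le\eta_tN_t .$$
*In particular, $0\le\eta_t\le1$.*

Since $N_1=1$ and $N_{t+1}=(2-\eta_t)N_t$,
$$\operatorname{Inc}(V)\le Z_d\le2^de^{-S/2}.\tag{4}$$
Our task is to bound $S$ from below.

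**Good Steps.** Fix an integer $J\ge2$. In this section and its proofs, $k$ is large in terms of $J$, and implied constants depend only on $J$. Call $t\in[1,d]$ *good* if
$$\eta_t\le k^{-1/2}\quad\text{and}\quad N_t\ge64\,t^4k^6 .$$
All other integers are *bad*. Put $\delta_t=\eta_t+k^{-3}$ and $U_t=V_{t-1}\oplus\operatorname{span}(x_t)$. For $u<t$, let $\rho_{u,t}$ be the largest $\rho\in[0,1]$ such that
$$\|U_t^\perp P_j^\perp v_u\|\ge\rho\,\|P_j^\perp v_u\|\quad\text{for all }u\le j<t .$$
This measures how far the deviation of $v_u$ from the reference subspaces points away from $U_t$.

**Lemma 5.2 (Alignment).** *At a good step $t$, the leader satisfies*
$$x_t^\top B_t^-x_t+\sum_{u<t}z_u\rho_{u,t}^2\le\delta_tN_t .$$

**Lemma 5.3 (Small angles).** *If $t-1$ and $t$ are good, then $\|P_{t-1}-V_{t-1}\|^2=O(\delta_t)$ and $\|P_tx_t\|^2=O(\delta_t)$.*

Together, these lemmas show that the directions of consecutive leaders are close to a common vector.

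**Lemma 5.4 (Slow turning).** *Suppose $u,\dots,u+J$ are good, and put $\bar\delta_u=\sum_{j=1}^J\delta_{u+j}$. There is a unit vector $\xi_u$ such that, for $u<t\le u+J$,*
$$\min_\pm\|P_{u+J}^\perp(x_t\pm\xi_u)\|^2\le\rho_{u,t}^2+O(\bar\delta_u^{3/2}),\qquad\|P_{u+J}x_t\|^2=O(\bar\delta_u).$$

The next lemma shows that a group's direction essentially expires before that group leads again.

**Lemma 5.5 (Turnover).** *If good steps $t<t'$ have the same leader, then $\|P_{t'-1}^\perp x_t\|^2=O(\delta_t)$.*

**Theorem 5.6.** *Under (2), $S\ge(2\pi^2-o(1))d/k^2-o(1)$ as $k\to\infty$, uniformly in $d$, the instance and the run. Consequently,*
$$\Gamma(k,d)\le2^d\exp\!\big(-(\pi^2-o(1))d/k^2+o(1)\big).$$

**Proof Sketch.** View each coordinate of $x_t$ as a function of $t$. After a small truncation, Lemma 5.5 limits its support to $k$ points. Property 2 then bounds its energy from below. Lemmas 5.2 and 5.4 bound the total energy by about $S$.

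## 6 Construction and Analysis of Hard Instances

Now $e_1,\dots,e_n$ is the standard basis. We prescribe a small rotation of this basis and design groups that force Fair PCs to follow it.

**Small Rotations.** Let $T$ be strictly lower triangular, with columns $\xi_1,\dots,\xi_n$. Put
$$Q=\exp\big(\varepsilon(T-T^\top)\big),\qquad v_t=Qe_t,$$
and let $\varepsilon\downarrow0$ with everything else fixed.

Let $\Lambda=\operatorname{diag}(\Lambda_1\ge\dots\ge\Lambda_n)$. A family of symmetric matrices $B=\Lambda+\varepsilon^2R_\varepsilon$ has *type* $(\Lambda,R)$ if $R_\varepsilon$ is bounded and $R_\varepsilon(s,s')\to R(s,s')$ whenever $\Lambda_s=\Lambda_{s'}$. At step $t$, define
$$\mathcal I=\{s\ge t:\Lambda_s=\Lambda_t\},\qquad K=\Big(R+\sum_{u<t}(\Lambda_u-\Lambda_t)\xi_u\xi_u^\top\Big)\Big|_{\mathcal I\times\mathcal I}.$$

**Lemma 6.1.** *For such a family, $\alpha_t=\Lambda_t+\varepsilon^2(\lambda_{\max}(K)+o(1))$, and*
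$$\varepsilon^{-2}h_t(v_t)\longrightarrow\sum_{s>t}(\Lambda_t-\Lambda_s)\xi_t(s)^2+\lambda_{\max}(K)-K(t,t).\tag{5}$$
*For $s>t$ we have $v_s^\top Bv_t=-\varepsilon(\Lambda_t-\Lambda_s)\xi_t(s)+O(\varepsilon^2)$. If also $s\in\mathcal I$ and $\xi_t$ is supported in $\mathcal I$, then $v_s^\top Bv_t=\varepsilon^2(K(t,s)+o(1))$.*

**The Groups.** Let $d\ge k$ with $k$ large, and set
$$m=\lfloor(k-1)/2\rfloor,\qquad\theta=\frac\pi{2m},\qquad\beta=1+m^{-3},\qquad n=d+2m .$$
We use $2m+1$ groups, and duplicate one at the end if $k$ is even. Their types are as follows.

- Group $a\in\{1,\dots,2m\}$ has $\Lambda^a_s=n-\lfloor(s-a)/(2m)\rfloor$. It has $R^a=-e_ae_a^\top$ if $a<m$, and $R^a=0$ otherwise.
- Group $0$ has $\Lambda^0_{jm+l}=n-\beta(j+\sin^2l\theta)$ for $0\le l<m$, and $R^0=0$.

All entries of these diagonals are positive, and those of $\Lambda^0$ strictly decrease. At step $t$, the group $a\ge1$ with $a\equiv t\pmod{2m}$ is *active*. Its index set is $\mathcal I=[t,t+2m-1]$, and we write $K_t$ for its matrix $K$.

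**The Rotation.** For $t=jm+l\le d$ with $0\le l<m$, let
$$w_t=\cos(l\theta)\,e_{(j+1)m}+\sin(l\theta)\,e_{(j+2)m}.$$
This unit vector is supported in $[t+1,t+2m-1]$, and consecutive vectors $w_t$ make the angle $\theta$. The matrix $K_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. So for $1\le t\le d$ we can define recursively
$$\zeta_t=\lambda_{\max}(K_t)-K_t(t,t),\qquad y_t=\zeta_t/\beta,\qquad\xi_t=\sqrt{y_t}\,w_t .$$
Set $\xi_t=0$ for $t>d$, and put $L_t=1+\sum_{u<t}y_u$.

**Lemma 6.2 (Growth).** *For large $m$, we have $0.9L_t\le y_t\le L_t$ for all $t\le d$, and $L_{d+1}\ge2^d\exp(-\theta^2d-O(\theta^3d))$.*

**Lemma 6.3 (Losses).** *For large $m$, the limit (5) equals $\zeta_t$ for the active group and for group $0$. It is strictly smaller for each of the other $2m-1$ groups.*

The definition of type leaves enough freedom to make the prescribed vectors exactly optimal.

**Lemma 6.4 (Realization).** *For large $m$, there are positive definite matrices of the stated types with the following property for all small $\varepsilon$. Up to signs, $v_1,\dots,v_d$ is the only run of Fair PCs, and no step has a duality gap.*

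**Theorem 6.5.** *For $d\ge k\to\infty$,*
$$\Gamma(k,d)\ge(1-o(1))\,2^d\exp\!\big(-\pi^2d/k^2-O(d/k^3)\big).$$

## 7 Limitations

Theorem 4.1 is asymptotic in the number of groups. It does not determine the base for any particular $k$, including $k=2$. The upper bound assumes exact steps, so it does not cover a heuristic solver on instances with a duality gap. The hard instances have nearly tied eigenvalues and small absolute losses. They limit multiplicative guarantees, and we make no claim that typical data behave in this way.

## 8 Conclusion

For many groups, the worst-case ratio of Fair PCs with exact steps grows with base $2-(2\pi^2+o(1))/k^2$. The growth occurs even when every step has a certified unique solution. A polynomial guarantee for many groups therefore requires changing the rule that selects components. Finding the exact base for small $k$ remains open.

## Appendix

## A Proofs

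### A.1 Proof of Property 1

We have $B=\lambda_nI+\sum_jg_jE_j$ and $\lambda_t=\lambda_n+\sum_{j\ge t}g_j$. Subtraction gives the first identity. For $\dim U\in\{t-1,t\}$, we have $\sum_{j\le\dim U}(\lambda_j-\lambda_t)=\operatorname{tr}B_t^+$. Hence $M(U)=\operatorname{tr}B_t^+-\operatorname{tr}((B_t^+-B_t^-)U)$. ∎

### A.2 Proof of Property 2

We use two classical results.

- *Rearrangement* [4, Theorem 371]. Let $c_0\ge c_1\ge\dots\ge0$. Among rearrangements of a finitely supported $f\ge0$, the sum $\sum_{t,t'}c_{|t-t'|}f(t)f(t')$ is largest when $f(0)\ge f(1)\ge f(-1)\ge f(2)\ge\cdots$.
- *Wirtinger's inequality* [2]. If $f$ vanishes outside $b$ consecutive integers, then $\sum_t(f(t+1)-f(t))^2\ge4\sin^2\!\big(\frac\pi{2b+2}\big)\sum_tf(t)^2$.

Take $c_0=a_1$, $c_p=a_p$ for $1\le p\le q$, and $c_p=0$ beyond. Expanding the squares shows that this rearrangement does not increase the left side of Property 2. We may thus assume that $f$ is supported on $k$ consecutive integers. For each $p$, apply Wirtinger's inequality to every residue class modulo $p$, with $b=\lceil k/p\rceil$. ∎

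### A.3 Proof of Lemma 5.1

If a unit vector $x\in W_t$ attains $\alpha_t$, then
$$r_t=x^\top(B_t^+-B_t^-)x\le x^\top B_t^+x\le\operatorname{tr}(B_t^+W_t).$$
Property 1 and (1) give the rest of the chain. For the leader, optimality of $v_t$ and (3) give
$$z_t\le h_t(f_t)=r_t-f_t^\top B_t^+f_t+f_t^\top B_t^-f_t\le r_t-f_t^\top B_t^+f_t+1 .$$
Now use $\eta_tN_t=1+Z_{t-1}-z_t$. ∎

### A.4 Proof of Lemma 5.2

Write $U=U_t$ and $N=N_t$. We have $M(U)=M(V_{t-1})-r_t\le N$. By Lemma 5.1 and (1),
$$\eta_tN\ge Z_{t-1}-r_t=\sum_{u<t}(z_u-\ell_u)+M(U).$$
For $j<t$, using $U^\perp v_u=0$ for $u\le j$,
$$\operatorname{tr}(E_jU^\perp)=\|U^\perp E_j\|_F^2\ge\sum_{u\le j}\|U^\perp E_jv_u\|^2=\sum_{u\le j}\|U^\perp E_j^\perp v_u\|^2 .$$
Expanding $M(U)$ by Property 1 therefore yields
$$\eta_tN\ge x_t^\top B_t^-x_t+\sum_{u<t}\Big[z_u-\ell_u+\sum_{j\ge t}g_j\|E_j^\perp v_u\|^2+\sum_{u\le j<t}g_j\|U^\perp E_j^\perp v_u\|^2\Big].\tag{6}$$

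Fix $u\le j<t$, and write $\rho=\rho_{u,t}$. Applying (3) twice gives
$$\rho\sqrt{g_j}\,\|E_j^\perp v_u\|\le\sqrt{g_j}\,\|U^\perp E_j^\perp v_u\|+2 .$$
The first term on the right is at most $\sqrt{M(U)}\le\sqrt N$. Squaring gives
$$g_j\|U^\perp E_j^\perp v_u\|^2\ge\rho^2g_j\|E_j^\perp v_u\|^2-8\sqrt N .$$
Since $z_u\ge\ell_u$ and $\rho\le1$, the bracket in (6) is at least
$$\rho^2\big(z_u-\ell_u+v_u^\top B_u^-v_u\big)-8t\sqrt N\ \ge\ \rho^2z_u-8t\sqrt N .$$
Here we used $\ell_u=v_u^\top(B_u^--B_u^+)v_u\le v_u^\top B_u^-v_u$. The total error is at most $8t^2\sqrt N$, which is at most $k^{-3}N$ because $t$ is good. ∎

### A.5 Proof of Lemma 5.3

Write $P=P_{t-1}$, $V=V_{t-1}$, $W=W_t$, $f=f_t$, $B^\pm=B_t^\pm$ and $\sigma=\|P-V\|=\|WP\|$. Choose a unit vector $p\in P$ with $\|Wp\|=\sigma$ and $\langle p,f\rangle\ge0$. We test step $t$ with
$$y=f+\tfrac12Wp=(f+\tfrac12p)-\tfrac12Vp\ \in W .$$
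It satisfies $1\le\|y\|\le\frac32$ and $\|Py\|\ge\langle p,y\rangle\ge\sigma^2/2$.

Consider any group, and put $\Delta=Z_{t-1}-r_t\ge0$ and $g=g_{t-1}$. Property 1 and Lemma 5.1 give $\operatorname{tr}(B^-V)\le M(V)-r_t\le\Delta$. Since $f+\frac12p\in P_t$, (3) gives
$$y^\top B^-y\le\tfrac92+\tfrac12\Delta,\qquad y^\top B^+y\ge g\|E_{t-1}y\|^2\ge\tfrac18g\sigma^4-\tfrac94 .$$
Next,
$$\ell_{t-1}\le g\|E_{t-1}^\perp v_{t-1}\|^2+\operatorname{tr}(B^-V)\le2g\sigma^2+2+M(V)-r_t .$$
By (1), $z_{t-1}-\ell_{t-1}\le Z_{t-1}-M(V)$. Adding the two inequalities gives $2g\sigma^2\ge z_{t-1}-\Delta-2$. Therefore
$$\begin{aligned}h_t(y/\|y\|)&\le r_t+y^\top B^-y-\tfrac49y^\top B^+y\\&\le Z_{t-1}-\tfrac12\Delta-\tfrac1{36}\sigma^2(z_{t-1}-\Delta)+O(1)\\&\le Z_{t-1}-\tfrac1{36}\sigma^2z_{t-1}+O(1).\end{aligned}$$
This holds for every group, so it bounds $z_t$. Thus $\sigma^2z_{t-1}\le36\eta_tN_t+O(1)$. Since $t-1$ is good, $z_{t-1}\ge N_t/3$. Since $t$ is good, $1/N_t\le\delta_t$. Hence $\sigma^2=O(\delta_t)$.

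Now take the leader, and let $H=WB^+W\succeq0$. We have $\operatorname{tr}H\le Z_{t-1}$ and $x_t^\top Hx_t\ge r_t\ge N_t/2$. By Lemma 5.1, both $f^\top Hf$ and the trace of $H$ on $x_t^\perp$ are at most $\eta_tN_t$. Split $f$ along $x_t$ and $x_t^\perp$. The triangle inequality in the seminorm of $H$ gives
$$|\langle f,x_t\rangle|\sqrt{r_t}\le2\sqrt{\eta_tN_t}.$$
Finally, $f\in P_t$ and $\|Pf\|\le\sigma$, so $f=\pm e_t+O(\sigma)$. Together with $\|Px_t\|\le\sigma$, this gives $\|P_tx_t\|^2=O(\delta_t)$. ∎

### A.6 Proof of Lemma 5.4

Write $\bar\delta=\bar\delta_u=O(k^{-1/2})$. For any good $u$ and any $t>u$,
$$z_u=(1-\eta_u)N_u\ge(1-k^{-1/2})\,2^{-(t-u)}N_t .\tag{7}$$
Let $u<t\le u+J$. Lemma 5.2 gives $\rho_{u,t}^2=O(\bar\delta)$, so $\rho_{u,t}<1$. Hence, for some $j\in[u,t)$, the vector $P_j^\perp v_u$ is nonzero and its normalization $\omega$ satisfies $\|U_t^\perp\omega\|=\rho_{u,t}$. In particular, we may define
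$$\xi=\xi_u=P_u^\perp v_u/\|P_u^\perp v_u\| .$$

We prove by induction on $t$ that $\|P_t\xi\|=O(\sqrt{\bar\delta})$, starting from $P_u\xi=0$. Write $P=P_{t-1}$ and $V=V_{t-1}$, and suppose $\|P\xi\|=O(\sqrt{\bar\delta})$. Then $\omega=P_j^\perp\xi/\|P_j^\perp\xi\|$ with $\|P_j^\perp\xi\|=1-O(\bar\delta)$. Consequently
$$P^\perp\omega=P^\perp\xi+O(\bar\delta),\qquad\|P\omega\|=O(\sqrt{\bar\delta}).$$
Lemma 5.3 gives $\|V\omega\|=O(\sqrt{\bar\delta})$, and then $\|P^\perp V\omega\|\le\|P^\perp V\|\,\|V\omega\|=O(\bar\delta)$. In the orthogonal decomposition
$$\omega=\langle\omega,x_t\rangle x_t+V\omega+U_t^\perp\omega,$$
we therefore have $|\langle\omega,x_t\rangle|=1-O(\bar\delta)$. Applying $P^\perp$ gives
$$\min_\pm\|P_{t-1}^\perp(x_t\pm\xi)\|\le\rho_{u,t}+O(\bar\delta).\tag{8}$$
By (8) and Lemma 5.3, $\langle\xi,e_t\rangle=O(\sqrt{\bar\delta})$. This completes the induction, which has only $J$ steps.

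Squaring (8) proves the first claim. The second follows from (8) and the bounds on $\|P_{u+J}\xi\|$ and $\|P_tx_t\|$. ∎

### A.7 Proof of Lemma 5.5

For the common leader, $\alpha_t\ge\alpha_{t'}$. Lemma 5.1 gives $r_{t'}\ge z_{t'}-1$ and $r_t\le N_t-1$. Both steps are good and $N_{t'}\ge(2-\eta_t)N_t$, so
$$\lambda_t-\lambda_{t'}\ge r_{t'}-r_t\ge z_{t'}-N_t\ge N_{t'}/3 .$$
By (3) and Lemma 5.2,
$$(\lambda_t-\lambda_{t'})\|P_{t'-1}^\perp x_t\|^2\le\sum_{t\le j<t'}g_j\|P_j^\perp x_t\|^2\le2x_t^\top B_t^-x_t+2t'\le2\delta_tN_t+2t' .$$
The claim follows because $N_t\le N_{t'}$ and $t'/N_{t'}\le k^{-3}\le\delta_t$. ∎

### A.8 Proof of Theorem 5.6

Let $D=\sum_{t\le d}\delta_t=S+d/k^3$, and let $b$ be the number of bad integers in $[0,d+1]$.

**Counting bad steps.** At most $\sqrt k\,S$ steps have $\eta_t>k^{-1/2}$. Since $2-\eta\ge2^{1-\eta}$ on $[0,1]$, we have $N_t\ge2^{t-1-S}$. So $N_t<64t^4k^6$ forces $t=O(S+\log k)$. Hence
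$$b=O(\sqrt k\,S+\log k).\tag{9}$$

**Truncation.** The *profile* of a vector $x$ is
$$\big(|\langle x,e_1\rangle|,\dots,|\langle x,e_d\rangle|,\ \|P_d^\perp x\|\big)\in\mathbb R^{d+1}.$$
Let $X_t$ be the profile of $x_t$, a unit vector. Call $t$ *regular* if all of $[t-J,t+J]$ is good. For regular $t$, let $t'$ be the next good step with the same leader, or $d+2$ if there is none. Call coordinate $s$ *allowed at $t$* if $t+J\le s<t'$.

The intervals $[t,t')$ belonging to one leader are disjoint. Therefore each coordinate is allowed at no more than $k$ regular steps. Lemma 5.4 with $u=t-1$, together with Lemma 5.5, gives
$$\sum_{t\text{ regular}}\ \sum_{s\text{ not allowed at }t}X_t(s)^2=O(D).\tag{10}$$
Let $c_s$ be the largest value $X_t(s)$ appearing in (10) for this $s$, or $0$ if there is none. Then $\sum_sc_s^2=O(D)$. For regular $t$, put $Y_t(s)=(X_t(s)-c_s)_+$. This vanishes unless $s$ is allowed at $t$, and
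$$\sum_{t\text{ regular}}\|X_t-Y_t\|^2\le O(D)+k\sum_sc_s^2=O(kD).$$

**Cutoff.** Let $\chi(t)$ be the distance from $t$ to the nearest non-regular integer, divided by $k$ and capped at $1$. Put $F_t=\chi(t)Y_t$ at regular steps and $F_t=0$ elsewhere. Each coordinate of $F$ is nonzero at no more than $k$ times.

We have $\chi=1$ at all but $O(kb)$ points of $[1,d]$. Also $\|Y_t\|^2\ge1-\frac1J-J\|X_t-Y_t\|^2$. Thus
$$\sum_t\|F_t\|^2\ge(1-\tfrac1J)\,d-O(kb+kD).\tag{11}$$

**Energy from above.** Define
$$\mathcal E=\sum_{u\in\mathbb Z}\ \min_{G\in\mathbb R^{d+1}}\ \sum_{j=1}^J2^{-j}\|F_{u+j}-G\|^2 .$$
The term for $u$ vanishes unless one of $u+1,\dots,u+J$ is regular. In that case $u,\dots,u+J$ are all good, and Lemma 5.4 supplies $\xi_u$. Let $\Xi$ be its profile. Set $\Xi'(s)=(\Xi(s)-c_s)_+$ for $s>u+J$ and $\Xi'(s)=0$ otherwise, and take $G=\chi(u)\Xi'$.

For regular $t\in(u,u+J]$, the vector $Y_t$ vanishes on coordinates $s\le u+J$. Taking profiles and truncating do not increase distances. Hence
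$$\|F_t-G\|\le\min_\pm\|P_{u+J}^\perp(x_t\pm\xi_u)\|+|\chi(t)-\chi(u)| .$$
This also holds for non-regular $t$, where $F_t=0$ and $\chi(t)=0$. The last term is at most $J/k$, and it is nonzero for only $O(kb)$ pairs $(u,t)$.

Square using $(a+a')^2\le(1+\frac1J)a^2+(1+J)a'^2$, and apply Lemma 5.4. Its error terms sum to $O(k^{-1/4}D)$. For each good $t$, (7) and Lemma 5.2 give
$$\sum_{u<t,\ u\text{ good}}2^{-(t-u)}\rho_{u,t}^2\le\frac{\delta_t}{1-k^{-1/2}} .$$
We conclude that
$$\mathcal E\le\big(1+\tfrac1J+O(k^{-1/4})\big)D+O(b/k).\tag{12}$$

**Energy from below.** The weights $2^{-j}$ sum to less than $1$. The pairwise formula for a weighted variance therefore gives
$$\mathcal E\ge\sum_u\sum_{1\le j<l\le J}2^{-j-l}\|F_{u+l}-F_{u+j}\|^2=\sum_{p=1}^{J-1}a_p\sum_t\|F_{t+p}-F_t\|^2,$$
where $a_p=2^{-p}(1-4^{p-J})/3$ decreases in $p$. Put $A_J=\sum_{p<J}p^2a_p$. Applying Property 2 to each coordinate of $F$ gives
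$$\mathcal E\ge\big(A_J-O(1/k)\big)\frac{\pi^2}{k^2}\sum_t\|F_t\|^2 .\tag{13}$$

**Conclusion.** Combining (9), (11), (12) and (13) yields
$$\big(1+\tfrac1J+O(k^{-1/4})\big)S\ \ge\ \big((1-\tfrac1J)A_J\pi^2-O(1/k)\big)\frac d{k^2}-O\Big(\frac{\log k}k\Big).$$
As $J\to\infty$, $A_J\to\frac13\sum_{p\ge1}p^22^{-p}=2$. Choosing first $J$ and then $k$ large proves the bound on $S$. The bound on $\Gamma$ follows from (4) by scaling the matrices. ∎

### A.9 Proof of Lemma 6.1

Let $C=Q^\top(B-\Lambda_tI)Q$. We have $Q=I+\varepsilon(T-T^\top)+O(\varepsilon^2)$ and
$$C(s,s')=\sum_u(\Lambda_u-\Lambda_t)Q_{us}Q_{us'}+\varepsilon^2R_\varepsilon(s,s')+O(\varepsilon^3).$$
Put $\mathcal I'=\{s:\Lambda_s<\Lambda_t\}$, $G=\operatorname{diag}(\Lambda_t-\Lambda_s)_{s\in\mathcal I'}\succ0$ and $T'=T|_{\mathcal I'\times\mathcal I}$. The restriction of $C$ to $\mathcal I\cup\mathcal I'=[t,n]$ is
$$\begin{pmatrix}\varepsilon^2\big(K-T'^\top GT'+o(1)\big)&-\varepsilon T'^\top G+O(\varepsilon^2)\\-\varepsilon GT'+O(\varepsilon^2)&-G+O(\varepsilon)\end{pmatrix}.$$
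Subtract $\varepsilon^2\mu I$ for a fixed real $\mu$. The lower right block is negative definite, and its Schur complement is $\varepsilon^2(K-\mu I+o(1))$. So the largest eigenvalue of the restriction is $\varepsilon^2(\lambda_{\max}(K)+o(1))$. The remaining claims are read off from column $t$. For the last claim, column $t$ of $T'$ vanishes. ∎

### A.10 Proof of Lemma 6.2

Write $t=jm+l$. For $u<t$, the support of $w_u$ meets $\mathcal I$ only if $u>t-2m$. In that case the active group has $\Lambda_u-\Lambda_t=1$. Hence
$$K_t=\Big(\sum_{u<t}y_uw_uw_u^\top-\mathbf 1_{t<m}\,e_te_t^\top\Big)\Big|_{\mathcal I\times\mathcal I}.\tag{14}$$
This gives $y_t\le\zeta_t\le L_t$.

The triangle inequality for angles gives $\langle w_u,w_{u'}\rangle^2\ge1-\theta^2(u-u')^2$. We bound $\lambda_{\max}(K_t)$ with a test vector supported in $\mathcal I\setminus\{t\}$.

- If $l\ge2$, use $w_{t-2}$. In this case $w_u(t)=0$ for every $u$.
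- If $l\le1$, use $w_t$. Since $e_t\perp w_t$, we have $w_u(t)^2\le\theta^2(t-u)^2$.

It follows that
$$\zeta_t\ge L_t-\mathbf 1_{t\ge m}-\theta^2\sum_{p=1}^{t-1}\varphi(p)\,y_{t-p},\qquad\varphi(p)=\begin{cases}(p-2)^2,&l\ge2,\\2p^2,&l\le1.\end{cases}\tag{15}$$

Suppose inductively that $L_{u+1}\ge1.9L_u$ for all $u<t$. Then $y_{t-p}\le1.9^{-p}L_t$ and $\mathbf 1_{t\ge m}\le1.9^{1-m}L_t$. Since $\beta=1+O(\theta^3)$, (15) gives $L_{t+1}/L_t\ge2-O(\theta^2)$ with an absolute constant. For large $m$ this closes the induction and proves $y_t\ge0.9L_t$.

We now know that $y_{t-p}\le(2-O(\theta^2))^{-p}L_t$. Since $\sum_{p\ge1}2^{-p}(p-2)^2=2$, (15) improves to
$$L_{t+1}/L_t\ge2-2\theta^2-O(\theta^3)\qquad(l\ge2).$$
Only $O(d/m)$ steps have $l\le1$. Multiplying the ratios completes the proof. ∎

### A.11 Proof of Lemma 6.3

Write $t=jm+l$.

**The active group.** Here $\xi_t$ is supported in $\mathcal I$, so (5) equals $\zeta_t$.

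**Group 0.** Here $\mathcal I=\{t\}$, so (5) equals
$$\beta y_t\big[\cos^2l\theta\,(1-\sin^2l\theta)+\sin^2l\theta\,(2-\sin^2l\theta)\big]=\beta y_t=\zeta_t .$$

**The other groups.** Let $a\equiv t-p\pmod{2m}$ with $1\le p<2m$. Then $\mathcal I=[t,\,t-p+2m-1]$, and $R^a$ vanishes on $\mathcal I$. Only indices $t-2m<u<t-p$ contribute to $K$, each with $\Lambda_u-\Lambda_t=1$. Thus $K\succeq0$, and Lemma 6.2 gives
$$\lambda_{\max}(K)-K(t,t)\le\sum_{u<t-p}y_u\le1.9^{-p}y_t/0.9 .$$
On the support of $w_t$ we have $\Lambda_t-\Lambda_s\le1$. So the sum in (5) is at most $y_t$ times the squared norm of $w_t$ outside $\mathcal I$.

If $p\ge m/4$, then (5) is at most $(1+1.9^{-m/4}/0.9)y_t$. This is less than $\beta y_t$ for large $m$.

If $p<m/4$, then $\mathcal I$ contains $(j+1)m$, and it misses $(j+2)m$ only when $l\le p$. So (5) is at most $(\sin^2(\pi/8)+0.59)y_t<y_t$. ∎

### A.12 Proof of Lemma 6.4

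Start with $B_a=\Lambda^a+\varepsilon^2R^a$ for all $a$. For $t=d,d-1,\dots,1$ we modify the matrix of the active group $a$. In the basis $v_1,\dots,v_n$, we change only the entries $(s,t)$ and $(t,s)$ with $s\ge t$. This leaves the compressions to $W_{t+1},W_{t+2},\dots$ unchanged. Group $0$ is never modified.

**Making $v_t$ an eigenvector.** By (14), the off-diagonal part of row $t$ of $K_t$ vanishes unless $m$ divides $t$. If $m$ divides $t$, it is a nonnegative multiple of $e_{t+m}=w_t$. In both cases there is $c\ge0$ with
$$K_t(t,s)=c\,(\Lambda^0_t-\Lambda^0_s)\,\xi_t(s)\qquad(s\in\mathcal I\setminus\{t\}).$$
Put $\gamma=c\varepsilon+\varepsilon^{3/2}$. By Lemma 6.1, $v_s^\top(B_a+\gamma B_0)v_t$ is $O(\varepsilon^2)$ for all $s>t$, and it is $o(\varepsilon^2)$ when also $s\in\mathcal I$. Subtract these numbers from the corresponding symmetric pairs of entries of $B_a$. Since $Q=I+O(\varepsilon)$, this preserves the type. Now $v_t$ is an eigenvector of the compression of $B_a+\gamma B_0$ to $W_t$.

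**Equalizing the two losses.** Add $\varepsilon^2\tau\,v_tv_t^\top$ to $B_a$. For fixed $\tau$, the limit (5) for this group becomes
$$\psi(\tau)=\lambda_{\max}(K_t+\tau e_te_t^\top)-K_t(t,t)-\tau .$$
The function $\psi$ is convex and nonnegative. It tends to $0$ as $\tau\to\infty$, and $\psi(0)=\zeta_t>0$. So it strictly decreases near $0$. By Lemma 6.3 and the intermediate value theorem, we can choose $\tau=\tau(\varepsilon)\to0$ so that $h_{a,t}(v_t)=h_{0,t}(v_t)$ exactly. This preserves both the type and the eigenvector property.

**Optimality.** After all modifications, the matrices are positive definite for small $\varepsilon$. On the unit sphere of $W_t$, consider
$$\bar h=\frac{h_{a,t}+\gamma h_{0,t}}{1+\gamma}\ \le\ \max_ih_{i,t}.$$
By Lemma 6.3, equality holds at $v_t$, where the value is $O(\varepsilon^2)$. On unit vectors of $W_{t+1}$,
$$\bar h\ge\frac\gamma{1+\gamma}\big(\Lambda^0_t-\Lambda^0_{t+1}-o(1)\big)=\Omega(\varepsilon^{3/2}).$$
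Thus $v_t$ is the simple leading eigenvector of the compressed mixture. It follows that $\pm v_t$ are the only minimizers of $\bar h$, and hence of $\max_ih_{i,t}$. The mixture weights are a dual solution with the same value. ∎

### A.13 Proof of Theorem 6.5

Use the instance from Lemma 6.4. Under Fair PCs, group $0$ has total loss $\varepsilon^2(\sum_t\zeta_t+o(1))$, and $\sum_t\zeta_t\ge L_{d+1}-1$.

To evaluate the sequence $e_1,\dots,e_d$, apply Lemma 6.1 to the same matrices with $T=0$. The limit (5) is $1$ for group $a$ at step $t=a<m$, and $0$ in all other cases. Hence $\mathrm{OPT}\le\varepsilon^2(1+o(1))$.

Letting $\varepsilon\to0$ gives $\Gamma(k,d)\ge L_{d+1}-1\ge(1-1.9^{-d})L_{d+1}$. Now apply Lemma 6.2, with $\theta^2=\pi^2/k^2+O(k^{-3})$. ∎

### A.14 Proof of Lemma 4.3

(a) Standard PCA minimizes $\sum_iM_i$ at each rank. By (1), its subspaces therefore satisfy $M_i(V_t)\le k\,\mathrm{OPT}$. If a unit vector $x\in W_t$ attains $\alpha_t$, then
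$$h_t(v_t)=M(V_t)-M\big(V_{t-1}\oplus\operatorname{span}(x)\big)\le M(V_t).$$
Sum over $t\le d$.

(b) The upper bound used only (2), and $M_i(V_t)\le Z_d$ by (1).

For the lower bound, (1) shows that the marginal losses of $e_1,\dots,e_d$ are at most $\varepsilon^2(1+o(1))$. For group $0$ under Fair PCs, Lemmas 6.1 and 6.2 give
$$\varepsilon^{-2}r_t\to\sum_{u<t}(\Lambda^0_u-\Lambda^0_t)\,y_uw_u(t)^2\le2\beta\theta^2\sum_{p=1}^{t-1}p^2y_{t-p}=O(\theta^2\zeta_t).$$
Here we used that $w_u(t)=0$ unless $u>t-2m$. Since $\ell_t=h_t(v_t)-r_t$, the limit of $\varepsilon^{-2}M_0(V_d)$ is at least $(1-O(\theta^2))\sum_t\zeta_t$. The proof of Theorem 6.5 now applies. ∎
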